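\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\Ch}{\mathcal{C}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{A Chevalley-Shephard-Todd Theorem for\\ Continuous Steerable Kernels}
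\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wigner-Eckart theorem of Lang and Weiler gives a basis of $G$-steerable kernels on each orbit of a compact group $G\le\Or(d)$. For the full rotation group these bases fit together continuously, so that a kernel on $\R^d$ is parameterized by one invariant function per basis element. We ask how far this extends, and classify the finite groups for which real kernels of every type have a continuous basis, under the group itself and under all of its stabilizers. They are the products of 1) real reflection groups, 2) planar rotation groups of odd order, and 3) ten exceptional groups in dimensions $3$, $4$, $6$ and $8$, among them the binary icosahedral group. For these groups, all basis kernels can be generated from a single scalar filter. We also compute the exact number of continuous kernels that is needed for every closed subgroup of $\Or(3)$ and every feature type, and give a sharp upper bound for all compact groups.
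\end{abstract}

\section{Introduction}\label{sec:intro}

A symmetric object is often described by a few fixed building blocks, which carry the transformation behavior, and by invariant coefficients, which carry the degrees of freedom. One would like to use no more building blocks than there are degrees of freedom. For polynomials and finite groups, the Chevalley-Shephard-Todd theorem says that this is possible precisely for reflection groups.

Steerable CNNs meet the same question with continuous functions in place of polynomials. Their kernels obey a constraint that acts on each orbit of a group $G\le\Or(d)$ separately. The Wigner-Eckart theorem of \citet{LW} solves it on any one orbit, and general kernels are obtained by patching these solutions. For $\SO(d)$ and $\Or(d)$, this leads to the familiar product of a fixed angular basis with learnable radial functions. Lang and Weiler remark that the procedure carries over to finite groups, with a larger set of orbits. They also note that steerability enforces continuity only along orbits. It is thus left open whether the bases on different orbits can be chosen to fit together continuously. If they cannot, a model has to give up continuous basis kernels, or completeness, or the minimal number of learnable functions.

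In this work we determine how far the orbit-wise solution can be improved in this direction. We obtain the following results:
\begin{itemize}
\item Theorem~\ref{thm:main} \emph{classifies} the finite groups $G\le\Or(d)$ which, together with their stabilizers, admit continuous real kernel bases for all feature types. Theorem~\ref{thm:complex} does the same for complex kernels and finite groups $G\le\U(n)$. Both lists are strictly longer than their polynomial counterparts.
\item Corollary~\ref{cor:param} \emph{parameterizes} the kernels of these groups by the translates of one scalar filter.
\item Theorem~\ref{thm:three} gives the \emph{exact cost of continuity} for all closed subgroups of $\Or(3)$, and Proposition~\ref{pro:bound} gives the largest possible cost in any dimension.
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:constraint} states the problem next to its classical analog. Section~\ref{sec:blocks} introduces the notions that enter the classification, which follows in Section~\ref{sec:main}. Sections~\ref{sec:related} and~\ref{sec:examples} discuss earlier work and concrete groups. Complete proofs are in the appendix.

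\section{Steerable Kernels and their Coefficient Functions}\label{sec:constraint}

Throughout, $V=\R^d$ with $d\ge1$, the group $G\le\Or(d)$ is closed, and $\K$ is $\R$ or $\C$. Representations are finite-dimensional and orthogonal or unitary.

\paragraph{The Kernel Constraint on One Orbit}
Given input and output representations, let $G$ act on $W=\Hom_\K(V_\inn,V_\out)$ by $gA=\rho_\out(g)A\rho_\inn(g)^{-1}$. Every representation $W$ arises in this way, as $\rho_\inn$ may be trivial. A \emph{steerable kernel} is a map $K:V\to W$ with $K(gx)=gK(x)$. Evaluation at $x$ identifies the steerable kernels on the orbit $Gx$ with the space $W^{G_x}$ of vectors fixed by the stabilizer $G_x$. The Wigner-Eckart basis on this orbit \citep[Corollary~4.2]{LW} therefore has $\dim W^{G_x}$ elements. We put
\[
\Lambda(W)=\max\nolimits_{x\in V}\dim_\K W^{G_x}.
\]
For finite $G$, the set $V^\circ$ of points with trivial stabilizer is open and dense, so $\Lambda(W)=\dim W$.

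\paragraph{The Continuity Constraint}
We arrange $N$ kernels as the columns of one matrix-valued function.

\begin{dfn}[Spanning Family, Continuous Basis]
A \emph{spanning family} of size $N$ is a continuous map $F:V\to\Hom_\K(\K^N,W)$ such that
\[
F(gx)=gF(x)\quad\text{and}\quad \im F(x)=W^{G_x}\qquad\text{for all } g\in G,\ x\in V .
\]
The smallest possible size is denoted by $N_G(W)$. A spanning family of size $\Lambda(W)$ is a \emph{continuous basis}.
\end{dfn}

The spanning condition holds if and only if the kernels $x\mapsto F(x)w(x)$, with continuous invariant coefficients $w:V\to\K^N$, approximate every continuous steerable kernel (Lemma~\ref{lem:dense}). Hence $N_G(W)$ is the number of learnable functions in the smallest complete model of this form. Clearly $N_G(W)\ge\Lambda(W)$.

\begin{exa}
Let the cyclic group $C_n$ act on $V=\C$ by rotations, and let $\K=\R$. For $n=2$ and the sign representation we have $\Lambda=1$. However, a continuous odd function has a zero on every circle around the origin, so two kernels are needed. For $n=3$ and $W=V$, the kernels $z$ and $iz$ form a continuous basis. The polynomial kernel $\bar z^2$ is a combination of them with the coefficients $\operatorname{Re}(z^3)/|z|^2$ and $-\operatorname{Im}(z^3)/|z|^2$, which are continuous but not polynomial.
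\end{exa}

\paragraph{The Chevalley-Shephard-Todd Theorem}
For polynomial coefficients, the answer is classical \citep{ST,Chevalley,LT}.

\begin{thm}[Chevalley-Shephard-Todd]\label{thm:cst}
Let $G\le\Or(d)$ be finite. The polynomial steerable kernels form a free module over the invariant polynomials, for every $W$, if and only if $G$ is generated by reflections.
\end{thm}

The example of $C_3$ shows that the continuous problem has further solutions, and that of $C_2$ shows that it has obstructions of its own.

\section{Building Blocks of Continuous Bases}\label{sec:blocks}

In this section, $G$ is finite.

\paragraph{The Restriction to Stabilizers}
Singling out a vector $x$, such as the direction of an external field, reduces the symmetry from $G$ to $G_x$. The property in Theorem~\ref{thm:cst} survives this reduction, since stabilizers in reflection groups are reflection groups. In the continuous setting it has to be required.

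\begin{dfn}[Tight Group]
The group $G$ is \emph{$\K$-tight} if every representation $W$ over $\K$ has a continuous basis. It is \emph{hereditarily $\K$-tight} if every stabilizer $G_x\le\Or(d)$, including $G_0=G$, is $\K$-tight.
\end{dfn}

Direct sums of continuous bases are continuous bases, so tightness can be tested on irreducible input and output representations.

\paragraph{Universal Filters}
The next notion takes over the role that harmonic basis functions play on a single orbit.

\begin{dfn}[Universal Filter]
A continuous function $f:V\to\K$ is a \emph{universal filter} if, on every orbit, its translates $x\mapsto f(gx)$, $g\in G$, span all $\K$-valued functions.
\end{dfn}

\paragraph{Reflections and Chambers}
An orthogonal map is a \emph{reflection} if its fixed space has codimension one. The reflections in $G$ generate a normal subgroup $R$. Choose a closed chamber $\Ch$ of $R$, and call
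\[
\Gamma=\{g\in G\mid g\Ch=\Ch\}
\]
the \emph{chamber group}. Then $G=R\rtimes\Gamma$, and $\Gamma$ contains no reflection. Two examples with $\Gamma=C_3$ will appear. The pyritohedral group $T_h=R(A_1^3)\rtimes C_3\le\Or(3)$ is generated by sign changes and cyclic shifts of the coordinates. The group $R(D_4)\rtimes C_3\le\Or(4)$ extends the reflection group of Coxeter type $D_4$ by the cyclic symmetry of its diagram.

\paragraph{Rotations and Poincar\'e Groups}
An orthogonal map is a \emph{rotation} if its fixed space has codimension two. A rotation of order two is a \emph{half-turn}. The rotations in $\U(n)\le\Or(2n)$ are the unitary reflections, and we call a unitary reflection group \emph{odd} if all of its unitary reflections have odd order. In the classification of \citet{ST}, the irreducible odd groups are the $C_n$ with $n$ odd and $G_4$, $G_5$, $G_{16}$, $G_{18}$, $G_{20}$, $G_{25}$, $G_{32}$.

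A \emph{Poincar\'e group} is a copy of the binary icosahedral group, acting on the quaternions $\R^4$ by left multiplication. It is perfect, acts irreducibly on $\R^4$ and freely on $S^3$, and the quotient of $S^3$ is a homology sphere. Finally, the \emph{orthogonal product} of groups $G_i\le\Or(V_i)$ is $\prod_iG_i$, acting factorwise on $\bigoplus_iV_i$.

\section{A Chevalley-Shephard-Todd Theorem for Continuous Kernels}\label{sec:main}

We can now state the classification. Groups are considered up to orthogonal conjugation.

\begin{thm}[Continuous Bases for Real Kernels]\label{thm:main}
For a finite group $G\le\Or(d)$, the following are equivalent:
\begin{enumerate}
\item $G$ is hereditarily $\R$-tight.
\item Every stabilizer $G_x$ has a real universal filter.
\item $G$ is an orthogonal product of groups from this list:
\begin{itemize}
\item real reflection groups, including trivial groups;
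\item $C_n$ on $\R^2$, for odd $n$;
\item $T_h$ on $\R^3$ and $R(D_4)\rtimes C_3$ on $\R^4$;
\item $G_4,G_5,G_{16},G_{18},G_{20}$ on $\R^4$, $G_{25}$ on $\R^6$, and $G_{32}$ on $\R^8$;
\item the Poincar\'e group on $\R^4$.
\end{itemize}
\end{enumerate}
\end{thm}

\begin{proof}[Outline of the proof]
The implication $2\Rightarrow1$ is Lemma~\ref{lem:filter}.

For $3\Rightarrow2$, see Appendix~\ref{app:construction}. Reflections can be removed by passing to the chamber group. For an odd unitary reflection group, the Jacobian of the basic invariants is a square. We divide a polynomial filter by its square root and normalize the result to a complex orthogonal matrix. The real part of such a matrix is invertible, which produces a real filter. For the Poincar\'e group, the obstructions vanish because they lie in the cohomology of a homology sphere.

For $1\Rightarrow3$, see Appendix~\ref{app:obstruction}. We may again pass to $\Gamma$. By induction, all proper stabilizers lie in a normal subgroup that is generated by rotations and Poincar\'e groups. The quotient by this subgroup acts freely on a space with the homology of a sphere. One-dimensional complex feature types force the quotient to be perfect, and a fourth Stiefel-Whitney class then forces it to be trivial when $d\ge5$. Sign representations exclude half-turns, which leaves the groups in the list.
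\end{proof}

The same method applies to complex kernels, for which half-turns are no obstruction.

\begin{thm}[Continuous Bases for Complex Kernels]\label{thm:complex}
A finite group $G\le\U(n)$ is hereditarily $\C$-tight if and only if it is an orthogonal product of a unitary reflection group and Poincar\'e groups.
\end{thm}

By Lemmas~\ref{lem:dense} and~\ref{lem:filter}, a universal filter gives the following parameterization.

\begin{cor}\label{cor:param}
Let $G$ be as in Theorem~\ref{thm:main}. There is one continuous function $f:\R^d\to\R$ such that, for all real or complex representations $\rho_\inn$ and $\rho_\out$, the kernels
\[
K_{mn}(x)=\sum\nolimits_{g\in G}f(g^{-1}x)\;\rho_\out(g)\,E_{mn}\,\rho_\inn(g)^{-1}
\]
form a continuous basis. Here $E_{mn}$ runs through the matrix units. Every continuous steerable kernel is a locally uniform limit of sums $\sum_{m,n}w_{mn}K_{mn}$ with continuous invariant functions $w_{mn}$.
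\end{cor}

When no continuous basis exists, the number of additional kernels is still bounded independently of the feature type.

\begin{pro}[The Largest Cost of Continuity]\label{pro:bound}
Let $G\le\Or(d)$ be closed, $q=\dim(\R^d/G)$ and $\kappa=\dim_\R\K$. Then
\[
N_G(W)\ \le\ \Lambda(W)+\lfloor (q-1)/\kappa\rfloor .
\]
Equality holds over both fields for $G=\{\pm1\}$ and the sign representation. It also holds for $G=\SU(2)$ acting on $(\C^2)^n$ and every nontrivial complex representation $W$.
\end{pro}

\begin{rem}\label{rem:hereditary}
Two comments on the role of the stabilizers are in order:
\begin{itemize}
\item They cannot be omitted in general. The rotation groups of the tetrahedron and the icosahedron are $\R$-tight by Theorem~\ref{thm:three}, but have stabilizers $C_2$ that are not.
\item They can be omitted in two cases, as shown at the end of Appendix~\ref{app:obstruction}. A group of odd order is $\R$-tight if and only if it is an orthogonal product of groups $C_n$ and trivial groups. A finite solvable subgroup of $\U(n)$ is $\C$-tight if and only if it is a unitary reflection group.
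\end{itemize}
\end{rem}

\section{Related Work}\label{sec:related}

Steerable CNNs were introduced by \citet{CW}. \citet{WC} solved the kernel constraint for the subgroups of $\Or(2)$, and \citet{LW} solved it on homogeneous spaces of all compact groups. The recent construction of \citet{Garbarz} avoids Clebsch-Gordan coefficients and also works one orbit at a time. \citet{CLW} treat all orbits at once by expanding kernels in a steerable basis of $L^2(\R^d)$ with constant coefficients, which takes infinitely many basis kernels for completeness. \citet{ZHC} represent the kernel by an equivariant network. None of these works is concerned with the number $N_G(W)$.

Fixed equivariant functions with invariant coefficients are used for point clouds by \citet{Villar} and \citet{Domina}. \citet{DLS} prove by topological means that continuous canonicalization is often impossible. This does not decide our question: $C_3$ has no continuous canonicalization on the plane, but it is tight. Characteristic classes have long been used to bound the dimension of interpolating function spaces \citep{CH}. The upper bound in Proposition~\ref{pro:bound} is a standard general position argument, of the kind that \citet{DG} apply to separating invariants.

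Closest to our classification is the work of \citet{LM} and \citet{Lange16,Lange19} on groups generated by reflections and rotations. Lange shows that, up to low-dimensional exceptions, $\R^d/G$ is a topological manifold with boundary exactly when $G$ is a product of such a group and Poincar\'e groups. Our proof of necessity follows the plan of his induction and uses the results collected in Theorem~\ref{thm:cited}. The splitting in Lemma~\ref{lem:split} also has its model in his work. Our hypothesis concerns vector bundles and not local homology, and it leads to a different list. The construction for odd groups borrows the square root of the inverse different and the idea of a self-dual normal basis from arithmetic \citep{BL,Serre,Erez}. To our knowledge, the classifications above and the exact counts below are new.

\section{Example Applications}\label{sec:examples}

Most steerable CNNs operate in two or three dimensions. There we can compute $N_G(W)$ for every group and every feature type. Subgroups of $\Or(2)$ are included by letting them fix a third coordinate.

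\begin{thm}[Kernels in Three Dimensions]\label{thm:three}
Let $G\le\Or(3)$ be closed. If $G$ is infinite, then $N_G(W)=\Lambda(W)$. If $G$ is finite, let $\Gamma$ be its chamber group, $\Gamma^+=\Gamma\cap\SO(3)$ and $b=\dim W-\dim W^\Gamma$. Then $N_G(W)-\Lambda(W)$ takes the following values:
\begin{center}
\begin{tabular}{llcc}
\hline
action of $\Gamma^+$ on $W$ & further condition & $\K=\R$ & $\K=\C$\\
\hline
nontrivial & $\det W$ is trivial on $\Gamma$ & $0$ & $0$\\
nontrivial & $\det W$ is nontrivial on $\Gamma$ & $1$ & $0$\\
trivial & $b\equiv0 \bmod 4$ & $0$ & $0$\\
trivial & $b\equiv1 \bmod 4$ & $2$ & $1$\\
trivial & $b\equiv2 \bmod 4$ & $2$ & $0$\\
trivial & $b\equiv3 \bmod 4$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{thm}

To apply the table, one uses $\det W=(\det V_\out)^{\dim V_\inn}(\det V_\inn)^{-\dim V_\out}$. For real irreducible feature types this gives, for instance:
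\begin{enumerate}
\item For $C_n$ with $n$ even, one extra kernel is needed exactly between the trivial and the sign representation. For odd $n$ none is needed, and $f(z)=\sum_{j=0}^{(n-1)/2}\operatorname{Re}(z^j)$ is a universal filter.
\item For the rotation group of the cube, the kernels between the two different three-dimensional irreps have $\Lambda=9$, but $N_G=10$.
\item For the rotation group of the icosahedron, no extra kernel is ever needed.
\end{enumerate}
In higher dimensions the cost can dominate the count. For $\SU(2)$ acting on $n$ spinors, Proposition~\ref{pro:bound} gives $N_G(W)=\dim W+2n-2$ for every nontrivial complex $W$.

\section{Conclusions and Future Work}

An orbit-wise kernel basis cannot in general be replaced by a continuous one of the same size. For finite groups and real features, we have determined exactly when this is possible for the group and all of its stabilizers. In dimension three, continuity costs at most two additional kernels.

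Three classification problems remain open. The first concerns tight groups without any condition on the stabilizers. The second concerns complex kernels for finite groups that preserve no complex structure, where Proposition~\ref{pro:product} gives a necessary condition. The third concerns groups of positive dimension, whose polynomial counterpart was studied by \citet{Schwarz}. We have also not examined how well our bases are conditioned, which would matter for an implementation.

\appendix
\section*{Appendix}

Appendix~\ref{app:basic} collects general tools. Appendices~\ref{app:construction} and~\ref{app:obstruction} prove the two directions of Theorems~\ref{thm:main} and~\ref{thm:complex}. Appendix~\ref{app:count} proves Proposition~\ref{pro:bound} and Theorem~\ref{thm:three}, and depends only on Appendix~\ref{app:basic}. For a subgroup $H\le G$, we write $\pi_H$ for the orthogonal projection of $W$ onto $W^H$.

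\section{Basic Properties of Spanning Families}\label{app:basic}

\subsection{Density and Elementary Reductions}

\begin{lem}\label{lem:dense}
A continuous equivariant map $F:V\to\Hom_\K(\K^N,W)$ is a spanning family if and only if the kernels $Fw$, with $w:V\to\K^N$ continuous and invariant, are dense among continuous steerable kernels for locally uniform convergence.
\end{lem}

\begin{proof}
Let $F$ be spanning, $K$ a continuous steerable kernel and $\epsilon>0$. For each $x$ choose $c_x\in\K^N$ with $K(x)=F(x)c_x$. The set where $\|K-Fc_x\|<\epsilon$ is open, invariant and contains $x$. Cover a given closed ball around $0$ by finitely many of these sets, and combine the $c_x$ by an invariant partition of unity. This gives $w$ with $\|K-Fw\|<\epsilon$ on the ball.

Conversely, each $A\in W^{G_x}$ is the value at $x$ of a continuous steerable kernel: extend $gx\mapsto gA$ continuously to $V$ and average over $G$. Density therefore implies $A\in\im F(x)$.
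\end{proof}

\begin{lem}\label{lem:basic}
The following hold:
\begin{enumerate}
\item $N_G(W\oplus\K^a)=N_G(W)+a$, where $G$ acts trivially on $\K^a$.
\item If $W^G=0$, every spanning family on the unit sphere extends to one on $V$.
\item Adding a trivial summand to $V$ changes neither $N_G(W)$, nor the set of stabilizers, nor the existence of a universal filter.
\item If $G$ is finite, then $N_{G_x}(W)\le N_G(W)$, and every stabilizer of $G_x$ is a stabilizer of $G$.
\end{enumerate}
\end{lem}

\begin{proof}
In 1, the inequality $\le$ is clear. Let $(F_0,F_1)$ be a spanning family of size $N$ for $W\oplus\K^a$. The map $F_1$ is invariant and surjective at each point. Its null spaces form a vector bundle of rank $N-a$ over $V/G$, which is trivial because $V/G$ is contractible. Composing $F_0$ with a trivialization gives a spanning family for $W$.

For 2, use $\|x\|F(x/\|x\|)$. For 3, restrict to $V$ or pull back along the projection to $V$. For 4, take a small open ball around $x$ on which all stabilizers lie in $G_x$. It is $G_x$-equivariantly homeomorphic to $V$, which gives the inequality. Moreover, $(G_x)_v=G_{x+\epsilon v}$ for small $\epsilon>0$.
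\end{proof}

\subsection{Filters and the Group Algebra}

For the rest of this appendix and in the next two, $G$ is finite. We let $G$ act on the group algebra $\K[G]$ by left multiplication, with the group elements as an orthonormal basis, and identify each element of $\K[G]$ with its left multiplication operator. Then $\pi_H$ is the element $e_H=|H|^{-1}\sum_{h\in H}h$.

\begin{lem}\label{lem:filter}
Universal filters $f$ correspond, via $u(x)=\sum_gf(g^{-1}x)\,g$, to continuous maps $u:V\to\K[G]$ with
\begin{equation}\label{eq:generator}
u(gx)=gu(x)\quad\text{and}\quad u(x)\K[G]=e_{G_x}\K[G].
\end{equation}
For such a $u$ and any representation $\rho$ on $W$, over $\K$ or over $\C$, the map $x\mapsto\rho(u(x))$ is a continuous basis. If two groups have universal filters, then so does their orthogonal product.
\end{lem}

\begin{proof}
Every equivariant $u$ has the stated form, with $f$ the coefficient of the neutral element. The map $\phi\mapsto\sum_g\phi(g^{-1}x)g$ identifies the functions on $Gx$ with $e_{G_x}\K[G]$, and sends the translate $f(h\,\cdot)$ to $u(x)h$. This proves the first claim. By Eq.~\eqref{eq:generator}, each of $u(x)$ and $e_{G_x}$ is a right multiple of the other, so $\im\rho(u(x))=\im\rho(e_{G_x})=W^{G_x}$. For a product, take $u_1(x_1)\otimes u_2(x_2)$.
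\end{proof}

\subsection{Extension to Singular Orbits}

Our constructions first produce kernels on $V^\circ$, which may jump or be unbounded near the other orbits. The next lemma repairs this.

\begin{lem}[Damping]\label{lem:damp}
Let $\Phi:V^\circ\to\Hom_\K(\K^N,W)$ be continuous and equivariant. Suppose that for each $x\in V$ the limit
\[
\Phi_x=\lim\nolimits_{V^\circ\ni y\to x}\pi_{G_x}\Phi(y)
\]
exists and has image $W^{G_x}$. Then $N_G(W)\le N$. If $W=\K^N=\K[G]$ and $\Phi$ takes values in $\K[G]$, then $G$ has a universal filter.
\end{lem}

\begin{proof}
For a subgroup $H$, the set $O_H=\{x\mid G_x\le H\}$ is open. On $O_H$, the map $x\mapsto\pi_H\Phi_x$ extends $\pi_H\Phi$ by taking limits from a dense subset, so it is continuous. Put
\[
\phi_H(x)=\frac{\min\{1,\operatorname{dist}(x,V\setminus O_H)\}}{1+\|\pi_H\Phi_x\|}\quad(x\in O_H),
\qquad
F(x)=\sum_{H\ge G_x}\phi_H(x)\,\pi_H\Phi_x .
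\]
Each summand, extended by zero outside $O_H$, is continuous on $V$. The map $F$ is equivariant, since conjugation permutes the summands. The operator $\sum_{H\ge G_x}\phi_H(x)\pi_H$ preserves $W^{G_x}$ and is positive definite there, because of the term $H=G_x$. Hence $\im F(x)=W^{G_x}$. In the group algebra case, $F$ takes values in $\K[G]$ and satisfies Eq.~\eqref{eq:generator}.
\end{proof}

\begin{lem}[Removing Reflections]\label{lem:chamber}
The chamber group $\Gamma$ is a stabilizer of $G$, and $N_G(W)=N_\Gamma(W)$. If $\Gamma$ has a universal filter, then so does $G$.
\end{lem}

\begin{proof}
Recall that $R$ permutes its chambers simply transitively, and that $\Ch$ meets each $R$-orbit exactly once \citep{Humphreys}. The $\Gamma$-average of an interior point of $\Ch$ has stabilizer $\Gamma$. Thus $N_\Gamma(W)\le N_G(W)$ by Lemma~\ref{lem:basic}.

Let $F$ be a spanning family for $\Gamma$. Define $\Phi(ry)=rF(y)$ for $r\in R$ and $y\in\Ch\cap V^\circ$. As $V^\circ$ avoids the walls, this is well-defined and continuous. It is $G$-equivariant because $\Gamma$ normalizes $R$. It suffices to check the limit condition at points $x\in\Ch$. A point close to $x$ lies in a chamber $r\Ch$ that contains $x$, and then $rx=x$. Therefore $\pi_{G_x}\Phi(ry)=\pi_{G_x}F(y)$ converges to $\pi_{G_x}F(x)$, whose image is $\pi_{G_x}W^{\Gamma_x}=W^{G_x}$. Lemma~\ref{lem:damp} now gives $N_G(W)\le N_\Gamma(W)$.

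For the last claim, take $W=\K[G]$ and let $F$ be the map $u:V\to\K[\Gamma]\subseteq\K[G]$ from Lemma~\ref{lem:filter}. Then $\Phi$ takes values in $\K[G]$.
\end{proof}

\section{The Construction of Universal Filters}\label{app:construction}

\subsection{Unitary Reflection Groups}

Let $G\le\U(n)$ be a unitary reflection group, and let $S$ be the ring of holomorphic polynomials on $V=\C^n$. For a reflecting hyperplane $L=\ker\ell_L$, the pointwise stabilizer $G_L$ is cyclic of some order $m_L$. We use these classical facts \citep{LT}:
\begin{itemize}
\item There is a graded $G$-stable subspace $\mathcal H\subseteq S$, isomorphic to the regular representation, such that $S=S^G\otimes\mathcal H$.
\item The Poincar\'e polynomial of $\mathcal H$ is $\prod_i(1+t+\dots+t^{d_i-1})$, where $\sum_i(d_i-1)=\sum_L(m_L-1)$. The average degree in a homogeneous basis of $\mathcal H$ is therefore $\frac12\sum_L(m_L-1)$.
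\item Every stabilizer of $G$ is a unitary reflection group (Steinberg's theorem).
\end{itemize}

\begin{pro}\label{pro:odd}
Every unitary reflection group has a complex universal filter. Every odd unitary reflection group has a real universal filter.
\end{pro}

\begin{proof}
Choose $p\in\mathcal H$ whose translates form a basis of $\mathcal H$. Polynomials interpolate all functions on an orbit, and invariants are constant there. Hence $p$ is a complex universal filter.

Now assume that all $m_L$ are odd, and put
\[
\delta=\prod\nolimits_L\ell_L^{(m_L-1)/2},\qquad
\Psi(x)=\sum\nolimits_{g\in G}\frac{p(g^{-1}x)}{\delta(g^{-1}x)}\,g\ \in\ \C[G].
\]
The group permutes the hyperplanes and preserves the $m_L$, so it multiplies $\delta$ by a character. Thus $\Psi$ is an equivariant rational map and $\delta\Psi$ is polynomial. Let $a\mapsto a^\top$ be the $\C$-linear extension of $g\mapsto g^{-1}$ to $\C[G]$. It transposes left multiplication matrices. Put $B=\Psi^\top\Psi$.

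\emph{Step 1: $B$ is polynomial, and $e_{G_x}\Psi$ is regular at $x$.}
Choose linear coordinates in which a generator of $G_L$ multiplies $\ell_L$ by a primitive $m_L$-th root of unity and fixes the other coordinates. The Laurent expansion in $\ell_L$ of a $G_L$-invariant rational function contains only exponents divisible by $m_L$. If its pole order along $L$ is less than $m_L$, it therefore has no pole along $L$. This applies to the $G$-invariant map $B$ and every $L$, since $\delta^2B$ is polynomial. It also applies to the $G_x$-invariant map $e_{G_x}\Psi$ and every $L$ that contains $x$.

\emph{Step 2: $B(x)$ is invertible for all $x\in V$.}
The matrix of $\Psi(x)$ has entries $(p/\delta)(hg^{-1}x)$, indexed by $g,h\in G$. If $(p_i)_i$ is a homogeneous basis of $\mathcal H$, its determinant is thus a nonzero constant times
\[
\delta(x)^{-|G|}\det\big(p_i(g^{-1}x)\big)_{g,i}.
\]
This function is nonzero on $V^\circ$ by interpolation. It is homogeneous of degree $\sum_i\deg p_i-|G|\deg\delta=0$. Hence the polynomial $\det B=(\det\Psi)^2$ is a nonzero constant.

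\emph{Step 3: Normalization.}
For $x\in V$, write $B_t=B(tx)$ and solve the linear differential equation
\[
\dot c_t=-\tfrac12B_t^{-1}\dot B_t\,c_t,\qquad c_0=1,
\]
in $\C[G]$. The endpoint $c(x)=c_1$ is invertible, and it is a continuous and $G$-invariant function of $x$. Since $B_t^\top=B_t$, the derivative of $c_t^\top B_tc_t$ vanishes. Thus $c(x)^\top B(x)c(x)=B(0)$. Fix $x_0\in V^\circ$ and put $z=\Psi(x_0)c(x_0)$, so that $z^\top z=B(0)$. On $V^\circ$, the equivariant map
\[
\Theta(x)=\Psi(x)\,c(x)\,z^{-1}
\]
then satisfies $\Theta^\top\Theta=1$, and hence also $\Theta\Theta^\top=1$.

\emph{Step 4: The real part.}
Write $\Theta=\Phi+i\Phi'$ with $\Phi,\Phi'$ valued in $\R[G]$. Both maps are equivariant, and the real part of $\Theta\Theta^\top=1$ reads
\[
\Phi\Phi^\top=1+\Phi'\Phi'^\top\ \succeq\ 1 .
\]
Let $x\in V$ and $e=e_{G_x}$. By Step 1, $e\Phi(y)$ has a limit $\Phi_x$ as $y\to x$. It satisfies $e\Phi_x=\Phi_x$ and $\Phi_x\Phi_x^\top\succeq e$, so its image is $e\R[G]$. Lemma~\ref{lem:damp} gives a real universal filter.
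\end{proof}

\subsection{The Poincar\'e Group}

\begin{pro}\label{pro:poincare}
A Poincar\'e group $P$ has a real universal filter.
\end{pro}

\begin{proof}
Let $\mathcal A$ be the group of units $a\in\R[P]$ with $e_Pa=e_P$. By Wedderburn's theorem, it is a product of general linear groups over the reals, the complex numbers and the quaternions. Its group of components is therefore abelian, and the perfect group $P$ lies in the identity component $\mathcal A_0$.

Consider the principal $\mathcal A_0$-bundle $S^3\times_P\mathcal A_0$ over $S^3/P$. The obstructions to a section lie in $H^2(S^3/P;\pi_1\mathcal A_0)$ and $H^3(S^3/P;\pi_2\mathcal A_0)$, with constant coefficients because $\mathcal A_0$ is connected. The first group vanishes since $S^3/P$ is a homology sphere. The second vanishes since $\pi_2$ of a Lie group is zero. A section is an equivariant map $\Phi:S^3\to\mathcal A_0$. Extend it constantly along rays. As $e_P\Phi=e_P$, Lemma~\ref{lem:damp} applies.
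\end{proof}

\subsection{Bringing the Constructions Together}

\begin{proof}[Proof of $3\Rightarrow2$ in Theorem~\ref{thm:main}, and of sufficiency in Theorem~\ref{thm:complex}]
A stabilizer of an orthogonal product is an orthogonal product of stabilizers. By Lemma~\ref{lem:filter}, we may treat each factor separately.

Every stabilizer of a real reflection group, of $T_h$, or of $R(D_4)\rtimes C_3$ is conjugate to some $G_x$ with $x\in\Ch$. If $r\gamma x=x$ with $r\in R$ and $\gamma\in\Gamma$, then $\gamma x=x$, because $\Ch$ meets each $R$-orbit once. Thus $G_x=R_x\rtimes\Gamma_x$. Here $R_x$ is the subgroup generated by the reflections in $G_x$, and $\Gamma_x$ preserves its chamber containing $\Ch$. So the chamber group of $G_x$ is $\Gamma_x$, which is trivial or generated by a rotation of order three. Proposition~\ref{pro:odd} and Lemma~\ref{lem:chamber} give a real universal filter.

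The stabilizers of an (odd) unitary reflection group are (odd) unitary reflection groups, so Proposition~\ref{pro:odd} applies to them. The stabilizers of a Poincar\'e group are the trivial group and the group itself. Finally, a real universal filter is also a complex one.
\end{proof}

\section{The Obstructions to Continuous Bases}\label{app:obstruction}

\subsection{Results on Rotation Groups}

We write $G_\rot$ for the subgroup generated by the rotations in $G$, and call $G$ a \emph{rotation group} if $G=G_\rot$. We use the following known results, numbered as in the arXiv versions.

\begin{thm}\label{thm:cited}
All groups in this statement are finite.
\begin{enumerate}
\item If $G\le\Or(n)$ is a rotation group, then $S^{n-1}/G$ is homeomorphic to $S^{n-1}$ \textup{(\citealp{Lange16}; see \citealp[Theorem~2.5]{Lange19})}.
\item An irreducible rotation group in dimension at least five is a unitary reflection group or contains a half-turn \textup{\citep[Theorem~1]{LM}}.
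\item If $G\le\SO(4)$ and $G/G_\rot$ is nontrivial and perfect, then $G$ is a Poincar\'e group \textup{\citep[Lemma~3.8]{Lange19}}.
\item A nontrivial perfect group that acts freely and simplicially on a finite $n$-dimensional complex with the integral homology of $S^n$ is isomorphic to $\SL_2(\mathbb F_p)$ for a prime $p\ge5$ \textup{(Suzuki and Zassenhaus; see \citealp[Proposition~3.5 and Corollary~3.7]{Lange19})}.
\end{enumerate}
\end{thm}

Part 2 is read off from the cited list. Its cases (i) and (iv) contain a product of two commuting reflections, and case (iii) contains the complex conjugation of two coordinates. Case (v) has only rotations of order two. Case (ii) is unitary, and case (vi) lies in dimension four.

\begin{lem}\label{lem:nohalf}
A rotation group without half-turns is an orthogonal product of irreducible odd unitary reflection groups and a trivial group.
\end{lem}

\begin{proof}
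Every rotation $r$ in the group has odd order, so $r$ acts irreducibly on the plane $\im(r-1)$. In an orthogonal decomposition of $V$ into irreducible subspaces, $r$ therefore acts nontrivially on only one summand. Thus the group is an orthogonal product, and we may assume that it is irreducible and nontrivial. In dimension two it is cyclic. Dimension three does not occur, since noncyclic finite subgroups of $\SO(3)$ contain half-turns. Dimensions five and higher are covered by Theorem~\ref{thm:cited}.

In dimension four, write each rotation as $x\mapsto\alpha x\beta^{-1}$ with unit quaternions $\alpha,\beta$ of odd order. Let $\widetilde G$ be the group generated by these pairs. Its two projections $A_1,A_2$ are finite groups of unit quaternions generated by elements of odd order. Each is therefore cyclic, binary tetrahedral or binary icosahedral. If one is cyclic, it commutes with an imaginary unit quaternion. Multiplication by this quaternion on the same side is an invariant complex structure, and we are done.

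Otherwise, by Goursat's lemma, $\widetilde G$ consists of all pairs with equal images in a common quotient $Q$ of $A_1$ and $A_2$. We claim that it contains a pair $(\alpha,\beta)$ of elements of order four. If $|Q|$ is $1$ or $3$, any such pair will do. If $Q$ is the tetrahedral or icosahedral group, take lifts of an involution of $Q$. In the remaining case $A_1\cong Q\cong A_2$, take lifts of an element of order four. Now $x\mapsto\alpha x\beta^{-1}$ is an involution in $\SO(4)$ other than $-1$. It is thus a half-turn, which was excluded.
\end{proof}

Call a four-dimensional subspace $U\subseteq V$ a \emph{Poincar\'e space} of $G$ if the pointwise stabilizer $P_U$ of $U^\perp$ acts on $U$ as a Poincar\'e group. These spaces form a finite set, which $G$ permutes. Let $M$ be the normal subgroup generated by $G_\rot$ and all $P_U$. We prove the next lemma by a contraction argument of the kind used for Jordan's theorem on finite linear groups.

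\begin{lem}\label{lem:split}
The group $M$ is the orthogonal product of $G_\rot$ and the groups $P_U$.
\end{lem}

\begin{proof}
Measure the distance between subspaces by the Frobenius distance of their orthogonal projections. Let $U\ne U'$ be Poincar\'e spaces at minimal distance, with projections $\Pi$ and $\Pi'$. With respect to $U\oplus U^\perp$, write
\[
\Pi'=\begin{pmatrix}1-A&T\\T^\top&*\end{pmatrix}.
\]
Then $TT^\top=A-A^2$ and $\|\Pi-\Pi'\|^2=2\tr A$. Let $a\in P_U$ act on $U$ as $\cos\theta+J\sin\theta$, where $\theta=\pi/5$ and $J$ is an orthogonal complex structure. The elements of this form generate $P_U$, since they generate a noncentral normal subgroup. We have
\begin{align*}
\|a\Pi'a^{-1}-\Pi'\|^2&=\|aA-Aa\|^2+2\|(a-1)T\|^2\\
&\le4\sin^2\theta\,\tr A^2+4(1-\cos\theta)\tr(A-A^2)\\
&\le\tfrac32\tr A\ <\ \|\Pi-\Pi'\|^2 ,
\end{align*}
because $4\sin^2\theta<1.39$ and $4(1-\cos\theta)<0.77$. By minimality, $aU'=U'$. So $U'$ is $P_U$-invariant. As $P_U$ is irreducible on $U$ and trivial on $U^\perp$, it follows that $U'\perp U$. This is the largest possible distance, so any two Poincar\'e spaces are orthogonal.

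Next, let $r\in G$ be a rotation and $U$ a Poincar\'e space. Since $r$ fixes a nonzero vector of $U$, we have $rU=U$, and $r$ normalizes $P_U$. If $r|_U$ were a rotation, then $r\in P_U$, contradicting freeness. Suppose that $r|_U=s$ is a reflection. For $a\in P_U$, the element $s(asa^{-1})$ of $P_U$ is a product of two reflections of $U$. It has a nonzero fixed vector in $U$ and is thus trivial. Hence $s$ commutes with $P_U$, contradicting irreducibility. So $r$ acts trivially on $U$.
\end{proof}

\subsection{Two Topological Obstructions}

\begin{lem}\label{lem:perfect}
If $G$ is $\K$-tight and contains no reflection, then $G/G_\rot$ is perfect.
\end{lem}

\begin{proof}
Let $\chi:G\to\U(1)$ be a character that is trivial on $G_\rot$. The invariant set $Y=\{x\mid\chi(G_x)=1\}$ is the complement of finitely many subspaces of codimension at least three. It is therefore connected and simply connected. Regard $W=\C$, with the action $\chi$, as a representation over $\K$. The first kernel $K$ of a continuous basis has no zero on $Y$, so $K=\exp h$ with $h$ continuous. For $g\in G$, the function $h(gx)-h(x)$ is a logarithm of $\chi(g)$, and hence constant. Summing it over the points $g^jx$ shows that the constant is zero. Thus $\chi=1$.
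\end{proof}

\begin{pro}\label{pro:product}
If $G$ is hereditarily $\K$-tight and contains no reflection, then it is an orthogonal product of a rotation group and Poincar\'e groups.
\end{pro}

\begin{proof}
By Lemma~\ref{lem:split}, we have to show $G=M$. We use induction on $|G|$. By Lemma~\ref{lem:basic}, we may assume $V^G=0$.

For $x\ne0$, the stabilizer $G_x$ is a proper subgroup and hereditarily tight. It is thus generated by its rotations and by the groups belonging to its own Poincar\'e spaces $U$. Each such $U$ is orthogonal to $x$. So the pointwise stabilizer of $U^\perp$ in $G$ lies in $G_x$, and $U$ is a Poincar\'e space of $G$. This shows $G_x\le M$. Consequently,
\[
Q=G/M\quad\text{acts freely on}\quad X=S^{d-1}/M .
\]
By Lemma~\ref{lem:perfect}, $Q$ is perfect. Since $M\le\SO(d)$, it follows that $G\le\SO(d)$.

Suppose $Q\ne1$. Then $d\ge4$, because in lower dimensions every nontrivial element of $\SO(d)$ is a rotation. If $d=4$, then $G$ is not a Poincar\'e group, as $G\ne M$. So $M=G_\rot$, which contradicts part 3 of Theorem~\ref{thm:cited}. Hence $d\ge5$.

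By Lemma~\ref{lem:split} and part 1 of that theorem, $X$ is the join of a possibly empty sphere and copies of $S^3/P$. It therefore has the integral homology of $S^{d-1}$. After an equivariant triangulation, part 4 gives $Q\cong\SL_2(\mathbb F_p)$.

This group has cyclic subgroups of orders $p-1$ and $p+1$ that contain the central involution $z$. One of their indices $p(p+1)$ and $p(p-1)$ equals $2m$ with $m$ odd. Inducing a faithful character from that subgroup gives a complex representation $W$ of $Q$, of real dimension $4m$, on which $z$ acts as $-1$. View $W$ as a representation of $G$ over $\K$. All stabilizers on the sphere act trivially on it. A continuous basis, regarded as real-linear, is therefore a continuous family of isomorphisms
\[
F(x):\R^{4m}\to W\quad(x\in X)\qquad\text{with}\qquad F(zx)=-F(x).
\]
Such a family trivializes the sum of $4m$ copies of the real line bundle $\lambda$ of the double cover $X\to X/\langle z\rangle$. With $t=w_1(\lambda)$, we obtain
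\[
0=w_4(4m\,\lambda)=\tbinom{4m}{4}\,t^4=t^4 .
\]
On the other hand, $t\ne0$ since $X$ is connected. By the Gysin sequence, multiplication by $t$ is injective on $H^i(X/\langle z\rangle;\mathbb F_2)$ for $1\le i\le d-2$. As $d\ge5$, this gives $t^4\ne0$, a contradiction.
\end{proof}

A subgroup of $\U(n)$ contains no real reflection, and its rotations are unitary reflections. Proposition~\ref{pro:product} therefore completes the proof of Theorem~\ref{thm:complex}.

\subsection{Proof of the Real Classification}

\begin{proof}[Proof of $1\Rightarrow3$ in Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:basic} and~\ref{lem:chamber}, the chamber group $\Gamma$ is hereditarily $\R$-tight. By Proposition~\ref{pro:product}, it is an orthogonal product of $\Gamma_\rot$ and Poincar\'e groups.

Suppose that $\Gamma$ contains a half-turn. The stabilizer in $\Gamma$ of a generic point of its fixed space acts faithfully on a plane, without reflections, and so is cyclic of even order. A continuous basis for its sign representation would be a real function that changes sign, and has no zero, on the complement of a subspace of codimension two. This is impossible. Hence $\Gamma$ contains no half-turn.

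It remains to see how $\Gamma$ acts on $R$. It permutes the inward unit normals to the walls of $\Ch$. These simple roots are a basis of their span $E$. Each Poincar\'e space of $\Gamma$, and the plane of each rotation in $\Gamma$, lies in $E$ or in $E^\perp$, by irreducibility. The character of a Poincar\'e group takes the irrational value $4\cos(\pi/5)$, whereas $E$ is a permutation representation. So all Poincar\'e spaces lie in $E^\perp$. The rotations with plane in $E^\perp$ generate a group to which Lemma~\ref{lem:nohalf} applies. This accounts for the odd unitary reflection groups and the Poincar\'e groups in the list.

A rotation of odd order with plane in $E$ is a $3$-cycle of simple roots. Two $3$-cycles with different but overlapping supports generate an alternating group on four or five letters. That group contains a double transposition, which is a half-turn. Hence different supports are disjoint.

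Each $3$-cycle is an automorphism of the Coxeter graph of $R$, which is a forest. Its three nodes are therefore pairwise nonadjacent and have the same neighbors, of which there is at most one. If there is none, they form a factor of type $A_1^3$. If there is one, their component has a node with three leaves attached, and so is of type $D_4$ by the classification of Coxeter graphs \citep{Humphreys}. Thus the part of $G$ that acts on $E$ is an orthogonal product of a reflection group and copies of $T_h$ and $R(D_4)\rtimes C_3$.
\end{proof}

\begin{proof}[Proof of the second part of Remark~\ref{rem:hereditary}]
In both cases $G$ contains no reflection and is solvable, by the Feit-Thompson theorem in the case of odd order. If $G$ is tight, Lemma~\ref{lem:perfect} gives $G=G_\rot$. This settles the unitary case. For odd order, apply Lemma~\ref{lem:nohalf} and note that the seven exceptional odd unitary reflection groups have even order. The converses follow from Theorems~\ref{thm:main} and~\ref{thm:complex}.
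\end{proof}

\section{Counting Continuous Kernels}\label{app:count}

\subsection{General Compact Groups}

\begin{proof}[Proof of Proposition~\ref{pro:bound}]
By Lemma~\ref{lem:basic}, we may assume $W^G=0$ and work on the unit sphere. By polynomial approximation and averaging, the values at $x$ of polynomial steerable kernels fill $W^{G_x}$. By Hilbert's finiteness theorem, these kernels are finitely generated over the invariants. The generators form a polynomial spanning family $F_0$ of some size $N_0$.

Let $N=\Lambda(W)+\lfloor(q-1)/\kappa\rfloor$. We show that $F_0A$ is spanning on the sphere for almost every $A\in\K^{N_0\times N}$. By the slice theorem, there are countably many smooth maps $\sigma:O\to S^{d-1}$, with $O$ open in a Euclidean space of dimension at most $q-1$, such that their images meet every orbit and each image has a constant stabilizer $H$. For each of them,
\[
O\times\K^{N_0\times N}\to\Hom_\K(\K^N,W^H),\qquad(y,A)\mapsto F_0(\sigma(y))A,
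\]
is a submersion. The nonsurjective linear maps form a finite union of submanifolds of real codimension at least $\kappa(N-\Lambda(W)+1)>q-1$. By parametric transversality, for almost every $A$ they are avoided for all $y\in O$. This proves the bound.

For $G=\{\pm1\}$ we have $q=d$. A spanning family for the sign representation gives an odd map $S^{d-1}\to\K^N\setminus\{0\}$. The Borsuk-Ulam theorem yields $\kappa N\ge d$, which matches the bound.

The group $\SU(2)$ acts freely on $S^{4n-1}$, so $\Lambda(W)=\dim W$ and $q=4n-3$. The quotient of this sphere by the diagonal circle subgroup is $\C P^{2n-1}$. Over it, a spanning family maps the trivial bundle of rank $N$ onto a sum of line bundles with Chern classes $mt$. Here $t$ generates $H^2(\C P^{2n-1};\mathbb Z)$, and $m$ runs through the weights of $W$ with multiplicity. The weights are symmetric about zero and not all zero. The null spaces of the family thus form a bundle of rank $N-\dim W$ with total Chern class $\prod_{m>0}(1-m^2t^2)^{-1}$. Its coefficient of $t^{2n-2}$ is positive, so $N-\dim W\ge2n-2$.
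\end{proof}

\subsection{Closed Subgroups of $\Or(3)$}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Removing $W^G$ changes neither $N_G(W)-\Lambda(W)$ nor the row of the table. By Lemma~\ref{lem:basic}, it therefore suffices in each case to construct spanning families on $S^2$.

\emph{Infinite groups.}
If $G\supseteq\SO(3)$, then $q=1$ and Proposition~\ref{pro:bound} applies. Otherwise, up to conjugation, $\SO(2)\le G\le\Or(2)\times\Or(1)$. There is a meridian arc $\sigma:[0,1]\to S^2$, from one pole to the other pole or to the equator, that meets every orbit once. Its interior points have a common stabilizer $H$, which lies in the stabilizers $H_0,H_1$ of the endpoints. Then $\Lambda(W)=\dim W^H$, and
\[
F(g\sigma(t))=g\,\big(t(1-t)+(1-t)\pi_{H_0}+t\,\pi_{H_1}\big)\big|_{W^H}
\]
is a well-defined spanning family of that size.

For finite $G$, Lemma~\ref{lem:chamber} lets us assume $G=\Gamma$. All stabilizers on $S^2$ are then cyclic groups of rotations. Write $\Lambda=\dim W$.

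\emph{The case where $\Gamma^+$ acts nontrivially.}
If $F$ is a real continuous basis, then $\det F$ has no zero on the connected set $V^\circ$ and transforms by the character $\det W$. So this character is trivial, which proves the lower bound.

Let $N\in\{\Lambda,\Lambda+1\}$ be the value claimed in the table. The points of $S^2$ whose stabilizer acts nontrivially on $W$ form a finite nonempty set. Remove small open discs of equal radius around them, and call the rest $Y$. Then $\xi=Y\times_GW$ is a vector bundle over the connected surface $Y/G$. This surface has nonempty boundary and is homotopy equivalent to a graph. Over a graph, complex bundles and orientable real bundles are trivial. So $\xi$ is trivial if $N=\Lambda$, and $\xi\oplus\det\xi$ is trivial if $N=\Lambda+1$. In both cases we obtain a spanning family $F$ of size $N$ on $Y$. Replacing it by $(FF^*)^{-1/2}F$, we may assume that each $F(x)^*$ is an isometric embedding.

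Let $D$ be the closure of a removed disc, with polar coordinates $t\theta$, and let $H$ be the stabilizer of its center. The map $\gamma(\theta)=F(\theta)^*|_{W^H}$ is $H$-invariant. It is thus a loop, defined on $\partial D/H$, in the Stiefel manifold of isometric embeddings $W^H\to\K^N$. We have $N-\dim W^H\ge1$. Over $\R$ we even have $N-\dim W^H\ge2$: either $N=\Lambda+1$, or $H$ acts nontrivially and with determinant one on $(W^H)^\perp$. In all cases the Stiefel manifold is simply connected, and $\gamma$ extends over the disc $D/H$.

As this disc is contractible, we can write $\gamma=k\gamma_0$, with a fixed embedding $\gamma_0$ and a continuous map $k$ from $D/H$ to $\Or(N)$ or $\U(N)$. Define
\[
F(t\theta)=\big(\pi_H+t(1-\pi_H)\big)\,F(\theta)\,k(\theta)\,k(t\theta)^{-1}.
\]
This map is $H$-equivariant, agrees with $F$ for $t=1$, and is surjective for $t>0$. Its component in $W^H$ is $\gamma_0^*k(t\theta)^{-1}$, and the other component tends to zero with $t$. So it is continuous at the center, where its image is $W^H$. Doing this for one disc in each orbit and extending equivariantly gives a spanning family on $S^2$.

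\emph{The case where $\Gamma^+$ acts trivially.}
If $b=0$, constant kernels suffice. Otherwise $\Gamma/\Gamma^+$ has order two, and we may assume that $W$ consists of $b$ copies of its sign representation. An orientation-reversing element of $\Or(3)$ with a fixed point on $S^2$ is a reflection. Hence $\Gamma/\Gamma^+$ acts freely on the sphere $S^2/\Gamma^+$, with quotient $\R P^2$. Spanning families on $S^2$ are thus surjections from a trivial bundle onto $b\lambda$, or onto its complexification, where $\lambda$ is the nontrivial real line bundle on $\R P^2$.

Over $\R$, the null spaces form a bundle of rank $N-b$ with total Stiefel-Whitney class $(1+t)^{-b}$, where $t=w_1(\lambda)$ and $t^3=0$. For $b\equiv0,1,2,3\bmod4$, this class is
\[
1,\qquad1+t+t^2,\qquad1+t^2,\qquad1+t,
\]
which gives the lower bounds $0,2,2,1$. Multiplication by imaginary unit quaternions trivializes $4\lambda$. This gives the matching upper bounds for $b\equiv0,3$, and Proposition~\ref{pro:bound} gives them for $b\equiv1,2$.

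Over $\C$, bundles on a surface are determined by their rank and first Chern class, and $c_1(\lambda\otimes\C)$ generates $H^2(\R P^2;\mathbb Z)=\mathbb Z/2$. So $N=b$ is possible exactly for even $b$, and $N=b+1$ is possible for odd $b$.
\end{proof}

\end{document}
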